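# Refitting a precision matrix with a constant fraction of edges: a sharp existence threshold, exact bias and the loss of positive definiteness

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable procedures for graphical models often replace the Gaussian likelihood by a quadratic loss. The refitting step of B-CONCORD (Jalali, Khare and Michailidis, 2020) is an example: its posterior is centered at the score matching estimator on a given graph. Its convergence theory requires far fewer edges than observations, whereas it is used with $n$ proportional to the dimension $p$ and a fixed fraction $\delta$ of all possible edges. We give an exact theory in that regime. For every quasi-random graph, including one selected from the data, the posterior becomes proper at $n=(1-\sqrt{1-\delta})p+o(p)$. This determines the generic completion rank of all such graphs to first order. Above the threshold, for precision matrices with independent edge weights, we obtain the limiting bias, sampling distribution, posterior variance and spectrum. When the degree $d$ is a small fraction of $p$, the estimator exists for $n>d/2$ and inflates the edges by $(1-d/2n)^{-1}$. It stays indefinite up to a second threshold, which is $n\approx3.58\,d$ for independent variables.

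## 1 Introduction

A Gaussian graphical model encodes conditional independence through the zeros of a precision matrix $\Omega$. Once a graph has been chosen, the remaining entries must be estimated, and the likelihood makes this expensive. Score matching (Hyvärinen, 2005; Forbes and Lauritzen, 2015) reduces the task to linear equations. The same objective is known as the D-trace loss (Zhang and Zou, 2014). It defines the refitted posterior of Jalali et al. (2020) and later generalized Bayesian procedures (Raha et al., 2026).

A user of this estimator needs to know when it exists, how biased it is, and whether it is positive definite. Jalali et al. (2020) prove propriety when $n$ exceeds the maximum degree, and convergence when the number of edges is $o(\sqrt{n/\log p})$. They report positive definiteness in experiments with $n>p/2$. Those experiments have edge densities of 4% and 10% and $n\le 2p$, so the convergence theory does not cover them.

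The existence question has its own literature. Gross and Sullivant (2018) identify the minimal sample size with the *generic completion rank* of the graph, which also bounds the sample size needed for maximum likelihood (Uhler, 2012). This invariant is known for special families (Blekherman and Sinn, 2019) and is tied to rigidity theory; see Bernstein (2026). For the companion property of rigidity, Krivelevich et al. (2023) conjectured that a parameter count gives the threshold in Erdős–Rényi graphs, and Peled and Peleg (2024) treated densities $o(p^{-1/2})$.

The goal of this paper is to answer the three questions at constant edge density, in the spirit of the theory of Sur and Candès (2019) for logistic regression. We show that the parameter count is the existence threshold for every quasi-random graph, and we describe the estimator for every ratio $n/p$ above it. The main obstacle is that a single small eigenvalue of the estimating equations, out of order $p^2$, can destroy an unpenalized estimator. We first show that there are few such eigenvalues. We then use the symmetry of $\Omega$ to remove all of them with a small reserve of observations.

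Section 2 describes the refitted posterior. Section 3 states the existence threshold and the limit laws. Section 4 evaluates them for sparse networks. All proofs are in the appendices.

## 2 The refitted posterior for precision matrix estimation

Let $\mathbf y_1,\dots,\mathbf y_n\in\mathbb R^p$ have a joint Lebesgue density, and put $S=n^{-1}\sum_k\mathbf y_k\mathbf y_k'$. Let $\mathbb S$ be the space of symmetric $p\times p$ matrices, with
$$\langle A,B\rangle=p^{-1}\operatorname{tr}(AB),\qquad |A|^2=p^{-1}\|A\|_F^2 .$$
For a graph $G$, set $\xi_{ij}=1$ if $i=j$ or $ij$ is an edge, and $\xi_{ij}=0$ otherwise. Entrywise multiplication by $\xi$ is the orthogonal projection $P$ of $\mathbb S$ onto a subspace $\mathbb M_G$.

The refitted posterior is
$$\pi(\Omega\mid\mathcal Y)\propto\exp\Big\{n\operatorname{tr}\Omega-\frac n2\operatorname{tr}(\Omega^2S)\Big\},\qquad \Omega\in\mathbb M_G,\quad \min_i\omega_{ii}>0. \tag{2.1}$$
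Define $\Phi(B)=(SB+BS)/2$, and let $K$ be the restriction of $P\Phi$ to $\mathbb M_G$. If $K$ is invertible, the score matching estimator is
$$\hat\Omega=K^{-1}I .$$
In that case (2.1) is the Gaussian law with mean $\hat\Omega$ and covariance $(nK)^{-1}$ in Frobenius coordinates, conditioned on a positive diagonal.

The kernel of $K$ is $\{\Delta\in\mathbb M_G:\Delta\mathbf y_k=0\text{ for all }k\}$. Let $n(G)$ be the least $n$ for which the polynomial $\det K$ in the data is not identically zero. This is the generic completion rank. With probability one, *simultaneously for all graphs*, $K$ is invertible exactly when $n\ge n(G)$. Deterministic results on $n(G)$ therefore apply to graphs selected from the data.

## 3 High dimensional existence threshold and limit laws

All limits are taken as $p\to\infty$.

**Assumption 1 (Proportional scaling).** $n/p\to\alpha\in(0,\infty)$.

**Assumption 2 (Quasi-randomness).** For some $\delta\in(0,1)$,
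$$\max_{J,J'\subseteq\{1,\dots,p\}}\Big|\sum_{i\in J,\,j\in J'}(\xi_{ij}-\delta)\Big|=o(p^2).$$

This is equivalent to every fixed simple graph with $e$ edges having homomorphism density $\delta^e+o(1)$ in $G$ (Chung et al., 1989). It covers Erdős–Rényi graphs, Paley graphs, and any modification of them in $o(p^2)$ pairs.

**Theorem 1 (Existence threshold).** *Under Assumption 2,*
$$n(G)/p\to\alpha_c:=1-\sqrt{1-\delta}.$$
*If Assumption 1 also holds, then for large $p$ the posterior (2.1) is almost surely proper when $\alpha>\alpha_c$, and almost surely improper when $\alpha<\alpha_c$.*

The degree condition of Jalali et al. (2020) asks for at least $(\delta+o(1))p$ observations. This is larger by the factor $1+\sqrt{1-\delta}$.

To describe the estimator, we use a model patterned on their simulation design.

**Assumption 3 (Independent edge weights).** The pairs $(\xi_{ij},w_{ij})$, $i<j$, are i.i.d. with a fixed law. Here $\xi_{ij}\sim\text{Bernoulli}(\delta)$, and $w_{ij}$ is bounded, has mean zero and variance one, and vanishes when $\xi_{ij}=0$. Let $W$ be symmetric with entries $w_{ij}/\sqrt p$ and zero diagonal. Given these variables, the observations are i.i.d. $N(0,\Sigma)$, where
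$$\Sigma^{-1}=\Omega^0=I+bW,\qquad 0\le b<\tfrac12 .$$

The matrix $\Omega^0$ fails to be positive definite only with exponentially small probability, and the data may then be defined arbitrarily. The graph contains all true edges and may contain spurious ones.

The limits are expressed through the following constants, which depend only on $(\alpha,\delta,b)$. Let $s,s'$ be independent draws from the limiting spectral distribution of $S$, and put $x=(s+s')/2$. Since $\mathbb P(x=0)=(1-\alpha)_+^2$, the equation
$$\mathbb E\,\frac{\gamma}{\gamma+x}=1-\delta \tag{3.1}$$
has a solution $\gamma>0$ exactly when $\alpha>\alpha_c$, and the solution is unique. Put
$$R=(\Phi+\gamma)^{-1},\qquad \varrho=\frac{\operatorname{Var}\{\gamma/(\gamma+x)\}}{\delta(1-\delta)} .$$
We have $\varrho<1$, because $\gamma/(\gamma+x)$ lies in $[0,1]$ and is not a Bernoulli variable.

A subscript $\infty$ denotes a limit in probability. Let $c,h$ solve the two linear equations
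$$\langle V_0,I\rangle_\infty=\langle V_0,W\rangle_\infty=0,\qquad V_0=R(I-\Phi A),\quad A=cI+hW. \tag{3.2}$$
These limits exist by Appendix A. The system is nonsingular because $R\Phi\succeq\Phi/(\|S\|+\gamma)$ and $\langle A,\Phi A\rangle_\infty=\lim p^{-1}\operatorname{tr}(\Sigma A^2)$. Finally, set
$$\sigma^2=\frac{|V_0|_\infty^2}{\delta^2(1-\varrho)},\qquad v=\frac{1-\delta}{2\alpha\gamma\delta}.$$

**Theorem 2 (Exact limits for the refitted posterior).** *Under Assumptions 1 and 3 with $\alpha>\alpha_c$, the following hold in probability.*

1. *The smallest eigenvalue of $K$ is bounded below by a positive constant.*
2. *The empirical law of $(w_{ij},\sqrt p\,\hat\omega_{ij})$ over the edges of $G$ converges in Wasserstein-2 distance to that of $(w,\,hw+\sigma g)$. Here $w$ has the law of $w_{12}$ given $\xi_{12}=1$, and $g\sim N(0,1)$ is independent of $w$. Moreover, $p^{-1}\sum_i(\hat\omega_{ii}-c)^2\to0$, and*
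$$p^{-1}\|\hat\Omega-\Omega^0\|_F^2\to(c-1)^2+(h-b)^2+\delta\sigma^2 .$$
3. *For all but $o(p^2)$ edges, the posterior law of $\sqrt p\,(\omega_{ij}-\hat\omega_{ij})$ is within $o(1)$ of $N(0,v)$ in Wasserstein-2 distance.*
4. *Let $Z$ be an independent symmetric matrix with zero diagonal and i.i.d. $N(0,1/p)$ entries above it. Then $\hat\Omega$ has the same limiting spectral distribution $\nu$ as $\gamma R(H)$, where*
$$H=(c+\gamma^{-1})I+hW+\sigma\sqrt{\delta/(1-\delta)}\;Z. \tag{3.3}$$

**Remark 1 (Coverage).** The fraction of edges whose central 95% credible interval covers the truth tends to $\mathbb P\{|(h-b)w+\sigma g|\le1.96\sqrt v\}$. When $b,h>0$, the intervals $(b/h)(\hat\omega_{ij}\pm1.96\,\sigma/\sqrt p)$ have limiting coverage 95%. Note that $\sigma>0$, since $\Phi A$ has sampling variance of order $|A|^2$ and so cannot approach $I$.

**Remark 2 (Related techniques).** Appendix A uses the graph matrices and trace bound of Ahn et al. (2016). Related diagram expansions appear in Jones and Pesenti (2024) and de la Cerda et al. (2026). The spectral effect of entrywise operations on invariant ensembles is studied by Speicher and Wendel (2024) and Yun and Dudeja (2026). The centering in (3.1) and (3.2) follows the principle of orthogonal message passing (Ma and Ping, 2017). Lemma A.4 is an elementary form of a fact from algebraic shifting (Kalai, 2002).

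## 4 Performance evaluation in sparse networks

The constants become explicit when the degree $d=\delta p$ is a small fraction of $p$. Put
$$\kappa=\frac{\delta}{2\alpha}=\lim\frac d{2n},\qquad \iota=\Big(\lim p^{-1}\operatorname{tr}\Sigma\Big)^{-1}=\frac{1+\sqrt{1-4b^2}}2 .$$

**Theorem 3 (Closed forms and the second threshold).** *Fix $b$ and $\kappa\in(0,1)$, and let $\delta\to0$. Then*
$$h\to\frac b{1-\kappa},\qquad c\to\frac{1+\iota\kappa}{1-\kappa},\qquad \alpha\sigma^2\to\frac{\iota(1+\iota)}{2(1-\kappa)^3},\qquad \alpha v\to\frac{\iota}{2(1-\kappa)} .$$
*Let $\kappa_*$ be the unique root in $(0,1)$ of*
$$(1+\iota\kappa)^2=4b^2+\frac{4\iota(1+\iota)\kappa}{1-\kappa}. \tag{4.1}$$
*For all sufficiently small $\delta$, the support of $\nu$ lies in $(0,\infty)$ if $\kappa<\kappa_*$, and $\nu((-\infty,0))>0$ if $\kappa>\kappa_*$.*

For $b=0$, equation (4.1) reads $\kappa^3+\kappa^2+7\kappa=1$, which gives $n/d\approx3.58$. The table evaluates the formulas. Its first row holds for every $b>0$, and the other rows are for $b=0$.

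| $n/d$ | 1 | 2 | 4 | 10 |
|---|---|---|---|---|
| Inflation of the edges | 2.00 | 1.33 | 1.14 | 1.05 |
| Inflation of the diagonal | 3.00 | 1.67 | 1.29 | 1.11 |
| $n\,\times$ sampling variance of an edge | 8.00 | 2.37 | 1.49 | 1.17 |
| Coverage of 95% credible intervals | 0.51 | 0.70 | 0.77 | 0.81 |
| Positive fraction of negative eigenvalues | yes | yes | no | no |

Refitting is meant to remove shrinkage toward zero, but even on the true graph it overshoots. Multiplying the off-diagonal entries by $1-d/2n$ removes this bias in the sparse limit. Definiteness is governed by $n/d$ and the signal strength. Since $\kappa_*\to0$ as $b\to1/2$, no fixed multiple of $d$ suffices for all signals.

## 5 Discussion

At constant edge density, the refitted posterior exists essentially as soon as the data have as many degrees of freedom as the model has parameters. Its bias, variance and spectrum then differ from the classical predictions by computable amounts.

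The results have two limitations. First, Theorem 2 treats a graph that contains the truth and does not depend on the sampling noise; only Theorem 1 covers arbitrary selection rules. Second, Theorem 3 proves that $\hat\Omega$ is indefinite with probability tending to one when $\kappa>\kappa_*$, but for $\kappa<\kappa_*$ it proves positivity only for all but $o(p)$ eigenvalues. Excluding those remaining eigenvalues is left open.

## Appendix A: Proof of Theorem 1

Lemmas A.1–A.3 are proved under Assumptions 1 and 3. Write $(n/p)S=\Sigma^{1/2}XX'\Sigma^{1/2}$, where $X=(\eta_{ik}/\sqrt p)$ is $p\times n$ and the $\eta_{ik}$ are standard Gaussian. Write $Z=(z_{ij}/\sqrt p)$ and $\bar\xi=(\xi-\delta)/\sqrt{\delta(1-\delta)}$.

Fix $b_0>2$ with $bb_0<1$. The event $\mathcal E=\{\|W\|\le b_0,\ \|X\|\le2+\sqrt\alpha\}$ fails with exponentially small probability. All polynomials below have fourth moments at most $\exp(\log^Cp)$, so their contributions off $\mathcal E$ are negligible.

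A *diagram* is a simple graph with a left and a right root, built from single edges by series and parallel composition. Each vertex is of variable type or of sample type. An edge between two variable vertices carries one of the orthonormal centered *marks* $w,\bar\xi,z,\bar\xi z$. Every other edge joins a variable vertex to a sample vertex and carries $\eta$.

Every vertex of a diagram lies on a simple path between the roots. A diagram is *composite* if it has a cut vertex, and *prime* otherwise. Each diagram is uniquely a series composition of primes.

For a diagram $\mathsf a$ with $k$ vertices, define
$$[\mathsf a]_{ij}=p^{-(k-1)/2}\sum\ \prod_{\text{edges}}(\text{mark evaluated at the labels of the edge}).$$
The sum runs over injective, type-respecting labelings that give the roots the labels $i,j$. Diagonal entries are zero. The empty series composition denotes an identity matrix.

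We shall use one counting bound repeatedly. Consider a sum of products of centered edge variables over injective labelings of $f$ free vertices, of which $f_0$ are isolated. In an even moment, each label of a non-isolated free vertex must occur at least twice. Hence, for every $q$,
$$\text{the }L^q\text{ norm of the sum is }O(p^{(f+f_0)/2}). \tag{A.1}$$
For $q=2$, with $k$ vertices and $O(k)$ edges, the constant is at most $k^{Ck}$.

**Lemma A.1.**

1. *Let $\mathsf a$ be prime, and let $\mathsf b=\mathsf b_1\cdots\mathsf b_r$ be a prime factorization. Suppose that the two diagrams have $k\le\log p$ vertices in total. Then*
$$[\mathsf a][\mathsf b]=[\mathsf a\mathsf b]+\chi(\mathsf a,\mathsf b_1)[\mathsf b_2\cdots\mathsf b_r]+E,\qquad \mathbb E|E|^2\le k^{Ck}/p .$$
*Here $\chi$ is $(n/p)^l$ times the number of isomorphisms from the reversal of $\mathsf a$ to $\mathsf b_1$, and $l$ counts the sample vertices of $\mathsf a$ other than its left root.*
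2. *For fixed $\mathsf a$ and $q$, $\mathbb E\operatorname{tr}([\mathsf a][\mathsf a]')^q=O(p)$. This holds for arbitrary centered marks with finite moments.*
3. *Let $V\in\mathbb S$ be a fixed linear combination of composite diagrams. The empirical moments of $(\xi_{ij},w_{ij},\sqrt pV_{ij})$ converge in probability to those of $(\xi_{12},w_{12},g)$, where $g$ is an independent $N(0,\lim\mathbb E|V|^2)$ variable.*

*Proof.* (1) Split an entry of the product according to which vertices of $\mathsf a$ and $\mathsf b$ share labels. The *junction*, formed by the right root of $\mathsf a$ and the left root of $\mathsf b$, is always shared. Call the other two roots *outer*. On each doubled edge, write the product of the marks as a constant plus a centered variable, and expand.

In a resulting term, let $J$ be the set of non-outer vertices that have become isolated, and let $B$ be the set of remaining shared vertices. In both diagrams, all neighbors of $J$ lie in $J\cup B$. By (A.1), the term has size $p^{-|B|/2}$ off the diagonal and $p^{(1-|B|)/2}$ on it. Terms with $|B|\ge2$ therefore belong to $E$. Assume now that $|B|\le1$.

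Suppose that the junction is in $B$. Then $J$ is empty, since a simple path between the roots of $\mathsf a$ could not pass through $J$. This term is $[\mathsf a\mathsf b]$.

Suppose instead that the junction is in $J$. Then $B$ meets every path between the roots of $\mathsf a$. Since $\mathsf a$ is prime, $B$ consists of its left root. The rest of $\mathsf a$ is connected, and so equals $J$. Thus $\mathsf a$ is matched edge by edge with an initial part of $\mathsf b$, which meets the remainder of $\mathsf b$ only at $B$. That part is $\mathsf b_1$, and orthonormality forces the marks to agree. Summing over the labels of $J$ gives the second term, up to a factor $1+O(k^2/p)$. There are at most $k^{Ck}$ terms in all.

(2) Expand the trace into $2q$ consecutive copies of $\mathsf a$, each with $k$ vertices. Call a vertex of a copy *old* if its label occurs in an earlier copy, and *recurring* if it occurs in a later one. In a term with nonzero mean, each edge has two old or two recurring endpoints.

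In every interior copy, one root is old and the other is recurring. Some vertex on a path between them is therefore both. Each label fails to be old exactly once and fails to be recurring exactly once. So twice the number of labels is at most $2qk-(2q-2)$. The normalization is $p^{-q(k-1)}$, which gives the claim.

(3) Put $g_p=\sqrt pV_{12}$. Let $g_p^{(r)}$ be the corresponding scaled entry for the parallel composition of $r$ copies of $V$, expanded multilinearly.

Expand $g_pg_p^{(r)}$ as in (1). A term with $t$ shared internal vertices, of which $f_0$ become isolated, has size $p^{(f_0-t)/2}$. The interior of a composite diagram is connected. So the surviving terms either share no internal vertex, or match the new diagram with one whole branch. Hence, in every $L^q$,
$$g_pg_p^{(r)}=g_p^{(r+1)}+r\,(\mathbb Eg_p^2)\,g_p^{(r-1)}+o(1).$$
This is the Hermite recursion.

It remains to show that nonconstant products of a Hermite polynomial and a centered polynomial in $(\xi,w)$, with either factor possibly absent, have vanishing averages. Up to $o(1)$, such a product is a combination of scaled entries $\sqrt p[\mathsf a]_{ij}$. Their average over $i,j$ is at most $\|[\mathsf a]\|/\sqrt p$ in absolute value. This tends to zero by (2) with $q=2$. ∎

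By (2), Hölder's inequality and interpolation, the error in (1) for fixed diagrams vanishes in every normalized Schatten norm of finite order. Rule (1) may therefore be iterated. The normalized trace of any polynomial in prime diagrams converges to its coefficient of $I$.

Call $V\in\mathbb S$ *composite* if it is a linear combination of composite diagrams. Call $U\in\mathbb S$ *fresh* if
$$U=aZ+a'\,\bar\xi\circ Z+\bar\xi\circ V$$
with $V$ composite, where $\circ$ is the entrywise product. An entry $V_{ij}$ of a composite matrix does not involve the variables on the pair $\{i,j\}$. Consequently $I$, $W$, composite matrices and fresh matrices are mutually orthogonal in expectation, and $\mathbb E|\bar\xi\circ V|^2=\mathbb E|V|^2$.

We say *nearly* composite or *nearly* fresh for limits of fixed such combinations in the seminorm $\|B\|_*^2=\limsup\mathbb E[|B|^2;\mathcal E]$.

**Lemma A.2.** *Let $f$ be continuous on $[0,\infty)$.*

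1. *For $B\in\{I,W\}$, the matrix $f(\Phi)B$ is a linear combination of $I$, $W$ and a nearly composite matrix.*
2. *If $U$ is nearly fresh, then $f(\Phi)U-\mathbb Ef(x)\,U$ is nearly composite, and $\|f(\Phi)U\|_*^2=\mathbb Ef(x)^2\,\|U\|_*^2$.*

*Proof.* On $\mathcal E$, approximate $f$ by a polynomial and $\Sigma^{1/2}$ by a polynomial in $W$. By Lemma A.1(1), a polynomial $q$ in $W$ and $XX'$ equals $\langle q,I\rangle_\infty I$ plus a combination of path diagrams, up to a vanishing error. The only prime path that occurs is $W$. This proves (1).

The prime diagrams in a fresh $U$ have $\chi=0$ against $W$, $X$ and $X'$. Apply Lemma A.1(1) on the left and its transpose on the right. This expands $q_1Uq_2$ by attaching the paths of $q_1$ and $q_2$ to the two sides of $U$. All terms are composite except $\langle q_1,I\rangle_\infty\langle q_2,I\rangle_\infty U$. Since $\Phi^jU=2^{-j}\sum_i\binom jiS^iUS^{j-i}$, the first claim in (2) follows. For the second, apply the first to $f^2$, and use $|f(\Phi)U|^2=\langle U,f^2(\Phi)U\rangle$ and orthogonality. ∎

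Now let $\alpha>\alpha_c$. For $t$ near zero, the implicit function theorem gives $\gamma_t$ near $\gamma$ such that
$$f_t(x)=\frac{\gamma_t+t}{\gamma_t+x}-(1-\delta)$$
has mean zero. Define the following operators on $\mathbb S$:
$$R_t=(\Phi+\gamma_t)^{-1},\qquad M_t=f_t(\Phi),\qquad D=\frac{P-\delta}{\delta(1-\delta)} .$$
Since $1+(1-\delta)D=P/\delta=PD$, we have, for every graph and all data,
$$\delta^{-1}(K-t)P=P(\Phi+\gamma_t)(1-M_tD). \tag{A.2}$$

Let $\Pi$ be the spectral projection of $K$ for $[t-\epsilon,t+\epsilon]$. Multiply (A.2) by $\Pi$ on the left and by $\sum_{j<k}(M_tD)^jR_t$ on the right. Taking Hilbert–Schmidt norms gives, on $\mathcal E$,
$$\sqrt{\operatorname{rank}\Pi}\le C\epsilon\sum_{j<k}\|(M_tD)^j\|_{HS}+C\|(M_tD)^k\|_{HS}. \tag{A.3}$$

In the next lemma, the law of $x$ and the number $\gamma_t$ are computed at the ratio $n/p$ in place of its limit.

**Lemma A.3.** *There are $t_0>0$, $\varrho_1<1$ and $C$ with the following property. For every fixed $C_0$, all large $p$, all $|t|\le t_0$ and all $k\le L=\lceil C_0\log\log p\rceil$,*
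$$\mathbb E\big[\|(M_tD)^k\|_{HS}^2;\mathcal E\big]\le C\varrho_1^kp^2. \tag{A.4}$$
*With probability tending to one, $K$ has at most $p^2/\log^4p$ eigenvalues in $[0,t_0]$.*

*Proof.* By continuity, choose $t_0$ and $1/2<\varrho_0<\varrho_1<1$ so that $\mathbb Ef_t(x)^2\le\varrho_0\delta(1-\delta)$ for $|t|\le t_0$.

Both $f_t$ and $u\mapsto(1+bu)^{-1/2}$ are analytic near the relevant compact intervals. For any fixed $C_1$, they can be approximated within $e^{-C_1L}$ by polynomials of degree $O(L)$ with coefficients $e^{O(L)}$. Make these replacements in $M_t$. Subtract a constant $O(e^{-C_1L})$ so that the coefficient of $U$ in the proof of Lemma A.2 is exactly zero. Call the resulting self-adjoint operator $\tilde M$. The resolvent identity gives $\|\tilde M-M_t\|\le Ce^{-C_1L}$ on $\mathcal E$. For $C_1$ large, it follows that
$$\|(D\tilde M)^k-(DM_t)^k\|\le e^{-L}\qquad(k\le L).$$

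Start from $U_0=Z$. Expand $\tilde MU_j=V_{j+1}+E_j$ as in Lemma A.2, with $V_{j+1}$ composite. Put $U_{j+1}=DV_{j+1}$, which is fresh.

For $j\le L$, all diagrams have $O(L^3)$ vertices, and their coefficients have total absolute value $e^{O(L^3)}$. Each error from Lemma A.1(1) is later acted on by $O(L^3)$ operators that are bounded on $\mathcal E$. Hence the accumulated errors have root mean square $p^{-1/2+o(1)}$ in the norm $|\cdot|$. Expanding $\tilde M^2U_j$ in the same way and using orthogonality gives
$$\mathbb E|U_{j+1}|^2=\frac{\mathbb E\langle U_j,\tilde M^2U_j\rangle}{\delta(1-\delta)}+O(p^{-1/3})\le\varrho_1\mathbb E|U_j|^2+O(p^{-1/3}).$$
Thus $\mathbb E[|(DM_t)^kZ|^2;\mathcal E]\le C\varrho_1^k$.

For an operator $T$ independent of $Z$, we have $\|T\|_{HS}^2\le\frac12p^2\,\mathbb E_Z|TZ|^2+p\|T\|^2$. The last term accounts for the diagonal coordinates. Since $(M_tD)^k$ is the adjoint of $(DM_t)^k$, this proves (A.4).

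Finally, apply (A.3) with $k=L$ and $\epsilon=\varrho_1^{L/2}$, and cover $[0,t_0]$ by $O(1/\epsilon)$ intervals. On $\mathcal E$, the expected number of eigenvalues in $[0,t_0]$ is $O(\epsilon p^2)$. This is below $p^2/\log^5p$ for $C_0$ large, and Markov's inequality finishes the proof. ∎

The next lemma turns a small kernel into a trivial one.

**Lemma A.4.** *Let $O\subseteq\mathbb S$ be a subspace with $\dim O<(m+1)(m+2)/2$. For almost all $y_1,\dots,y_m$, no nonzero $\Delta\in O$ annihilates all of them.*

*Proof.* For $O\ne0$, put $r(O)=\max_y\dim Oy\ge1$. Almost every $y$ attains this maximum and satisfies $y'\Delta y\ne0$ for some $\Delta\in O$. The subspace $O_1=\{\Delta\in O:\Delta y=0\}$ then has codimension $r(O)$ in $O$. We claim that $r(O_1)\le r(O)-1$.

Choose $\Delta_1,\dots,\Delta_r\in O$ such that the $\Delta_iy$ form a basis of $Oy$. Let $\Delta_0\in O_1$ and $u\in\mathbb R^p$. If $\Delta_0u\notin Oy$, then the $r+1$ vectors $\Delta_i(y+\epsilon u)$ are independent for small $\epsilon\neq0$. This contradicts maximality, so $\Delta_0u\in Oy$. By symmetry, $y'\Delta_0u=0$ as well. Thus $O_1u\subseteq Oy\cap y^\perp$, which has dimension $r-1$. This proves the claim.

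If a nonzero subspace survives $m$ steps, it follows that $\dim O\ge1+2+\dots+(m+1)$. ∎

**Proof of Theorem 1.** First let $\alpha<\alpha_c$, and let $Y$ be the $p\times n$ data matrix. Since $Y'\Delta Y$ is symmetric, the map $\Delta\mapsto\Delta Y$ has rank at most $np-\binom n2$. We have $\dim\mathbb M_G=\delta p^2/2+o(p^2)$ and $2\alpha-\alpha^2<\delta$. Hence $\dim\ker K>p$ for large $p$. The kernel then contains a nonzero matrix with zero diagonal. The density (2.1) is constant in this direction, so it is improper.

Now let $\alpha>\alpha_c$. The dimension of $\ker K$ is almost everywhere constant in the data, so we may take standard Gaussian observations. We transfer (A.4), with $b=t=0$ and $k$ fixed, from the random graph to $G$.

After polynomial approximation, $p^{-2}\|(M_0D)^k\|_{HS}^2$ is a linear combination of traces of words in $P$ and $\Phi$, each divided by $p^2$. Write such a trace in coordinates and apply Wick's formula to the data. Its expectation becomes a finite sum $\sum_\pi a_\pi\,t(F_\pi,G)$. Here $t(F_\pi,G)$ is the homomorphism density of a multigraph in $G$ with all loops added.

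The coefficients $a_\pi$ are nonnegative and do not depend on $G$. They are bounded, because their sum is the value for the complete graph, which is $O(1)$. Loops and repeated edges of $F_\pi$ may be discarded. By Assumption 2, each density then has the same limit as for the random graph.

Now (A.3) with $t=\epsilon=0$ gives $\limsup p^{-2}\dim\ker K\le C\varrho_1^k$ for every $k$. So $\dim\ker K=o(p^2)$. By Lemma A.4, a further $o(p)$ observations make the kernel trivial. Thus $\limsup n(G)/p\le\alpha$ for every $\alpha>\alpha_c$. Invertibility of $K$ implies propriety. ∎

## Appendix B: Proof of Theorem 2

We first prove a quantitative version of Lemma A.4.

**Lemma B.1.** *Let $O\subseteq\mathbb S$ be a deterministic subspace of dimension at most $p^2/\log^4p$. Let $Y$ be a $p\times m$ standard Gaussian matrix, where $m/p$ has a positive limit. There is $c_0>0$, depending only on this limit, such that with probability tending to one uniformly in $O$,*
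$$\|\Delta Y\|_F\ge c_0\sqrt p\,\|\Delta\|_F\qquad\text{for all }\Delta\in O .$$

*Proof.* Let $\{\Delta_a\}$ be a Frobenius-orthonormal basis of $O$, and put $T=\sum_a\Delta_a^2$. Split $\mathbb R^p$ into block 1, spanned by the eigenvectors of $T$ with eigenvalues above $p/\log^3p$, and its orthogonal complement, block 2. Since $\operatorname{tr}T=\dim O$, block 1 has dimension $k\le p/\log p$.

For a standard Gaussian vector $y$ in block 2, define $L_y\Delta=\Delta_{22}y$ on $O$. The quadratic form of $\mathbb EL_y^*L_y$ is $\|\Delta_{22}\|_F^2\le\|\Delta\|_F^2$. Also
$$\mathbb EL_yL_y^*=\sum_a\{(\Delta_a)_{22}\}^2\preceq T_{22}\preceq(p/\log^3p)\,I .$$
The tail bound for Gaussian matrix series (Tropp, 2012) gives $\|L_y\|^2\le Cp/\log^2p$ with probability at least $1-p^{-10}$. Truncate at this level and apply the matrix Bernstein inequality from the same reference. A sum of $m-k$ independent copies of $L_y^*L_y$ is then within $O(p/\sqrt{\log p})$ of its mean in operator norm, with probability tending to one.

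The second block of $\Delta Y$ is $\Delta_{21}Y_1+\Delta_{22}Y_2$. Restrict it to $\ker Y_1$, which has dimension $m-k$ and is independent of $Y_2$. Uniformly on $O$, this gives
$$(m-k)\|\Delta_{22}\|_F^2\le\|\Delta Y\|_F^2+o(p)\|\Delta\|_F^2 .$$

With probability tending to one, $\|Y\|\le C\sqrt p$, and the smallest singular value of $Y_1$ is at least $\sqrt m/2$. The two blocks of $\Delta Y$ then give
$$\tfrac12\sqrt m\,\|\Delta_{21}\|_F\le\|\Delta Y\|_F+C\sqrt p\,\|\Delta_{22}\|_F,$$
$$\tfrac12\sqrt m\,\|\Delta_{11}\|_F\le\|\Delta Y\|_F+C\sqrt p\,\|\Delta_{12}\|_F .$$
Since $\Delta_{12}=\Delta_{21}'$, the three inequalities prove the lemma. ∎

**Part 1.** Fix $\alpha_1\in(\alpha_c,\alpha)$, and let $K_1$ be the operator built from the first $\lfloor\alpha_1p\rfloor$ observations. Let $O$ be its spectral subspace for $[0,t_0]$. By Lemma A.3, $\dim O\le p^2/\log^4p$ with probability tending to one. Condition on $G$, $W$ and these observations, and apply Lemma B.1 to $\Sigma^{1/2}O\Sigma^{1/2}$ and the remaining whitened observations.

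Write $\Delta\in\mathbb M_G$ as $\Delta_0+\Delta_1$, with $\Delta_0\in O$ and $\Delta_1\perp O$. The two subsamples give, respectively,
$$\langle\Delta,K\Delta\rangle^{1/2}\ge c_1|\Delta_1|,\qquad \langle\Delta,K\Delta\rangle^{1/2}\ge c_1|\Delta_0|-C|\Delta_1|,$$
for some $c_1>0$. Together these prove part 1.

**Part 2.** Write $M=M_0$. For $A,B\in\mathbb M_G$, put
$$V_0=R(B-\Phi A),\qquad V_{k+1}=V_0+MDV_k .$$
By (A.2) and part 1, with probability tending to one,
$$\big|K^{-1}B-A-\delta^{-1}PV_k\big|\le C\,|(MD)^{k+1}V_0|. \tag{B.1}$$

Take $B=I$, and take $A$ as in (3.2). By Lemma A.2(1) and orthogonality, $V_0$ is nearly composite. The operator $D$ maps nearly composite matrices to nearly fresh ones, and divides their squared seminorm by $\delta(1-\delta)$. By Lemma A.2(2), $MD$ therefore preserves nearly composite matrices and multiplies their squared seminorm by $\varrho$. So the right side of (B.1) vanishes as $p\to\infty$ and then $k\to\infty$.

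By Lemma A.2(1), $MV_0$ is asymptotically orthogonal to nearly fresh matrices. Hence the cross term $\langle V_0,MDV_k\rangle=\langle MV_0,DV_k\rangle$ has vanishing mean, and
$$\|V_{k+1}\|_*^2=\|V_0\|_*^2+\varrho\|V_k\|_*^2\longrightarrow\frac{\|V_0\|_*^2}{1-\varrho}=\delta^2\sigma^2 .$$

Thus $\hat\Omega$ is approximated arbitrarily well in $|\cdot|$ by $cI+hW+\delta^{-1}\xi\circ V$, with $V$ composite and $\mathbb E|V|^2$ close to $\delta^2\sigma^2$. Composite matrices have zero diagonal, so Lemma A.1(3) gives part 2. Note also that $c=\lim\langle I,K^{-1}I\rangle>0$, since $\|K\|$ is bounded.

**Part 3.** Apply (B.1) with the fresh matrix $B=PZ$ and with $A=aPZ$, where $a=(1-\delta)/(\gamma\delta)$. By (3.1),
$$\mathbb E\frac{1-ax}{\gamma+x}=\frac{1-\delta}\gamma-a\delta=0 .$$
So $V_0$ is again nearly composite, and $K^{-1}PZ$ is approximated by $aPZ+\delta^{-1}PV$ with $V$ composite. The approximation holds in mean square on an event that does not depend on $Z$ and has probability tending to one.

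For an edge $e=ij$, the diagonal entry of $K^{-1}$ in orthonormal coordinates is $\mathbb E_Z[z_{ij}\sqrt p\,(K^{-1}PZ)_{ij}]$. Since $V_{ij}$ does not involve $z_{ij}$, the Cauchy–Schwarz inequality gives
$$\sum_e\{(K^{-1})_{ee}-a\}^2=o_P(p^2).$$
Under the untruncated Gaussian posterior $Q$, the variance of $\sqrt p\,\omega_{ij}$ is $p(K^{-1})_{ee}/(2n)$. For all but $o_P(p^2)$ edges, this tends to $a/(2\alpha)=v$.

It remains to condition on the event $\mathcal D$ that the diagonal is positive. Translate $Q$ to a law $Q'$ whose diagonal means all equal $c$. By part 2, $\mathrm{KL}(Q'\|Q)=o_P(p^2)$. By part 1 and a union bound, $Q'(\mathcal D)\ge1/2$. The data processing inequality then gives
$$\mathrm{KL}\{Q(\cdot\mid\mathcal D)\,\|\,Q\}=-\log Q(\mathcal D)\le2\{\mathrm{KL}(Q'\|Q)+\log2\}=o_P(p^2).$$
The Gaussian transport inequality (Talagrand, 1996) bounds the squared Wasserstein distance by $2\,\mathrm{KL}/\{n\lambda_{\min}(K)\}$, which is $o_P(p)$. After rescaling by $\sqrt p$, the squared distances between the edge marginals sum to $o_P(p^2)$. This proves part 3.

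**Part 4.** Put $U=DV_k$. The definitions give
$$R\{I+\gamma(A+U)\}=A+\delta^{-1}PV_k+(V_{k+1}-V_k),$$
so the left side approximates $\hat\Omega$ in $|\cdot|$. The matrix $U$ is nearly fresh, and its squared seminorm tends to $\delta\sigma^2/(1-\delta)$ as $k\to\infty$. By the Hoffman–Wielandt inequality, we may replace $U$ by a fixed fresh matrix, and $R$ and $\Sigma^{1/2}$ by polynomials.

Extend Lemma A.1(1) bilinearly, treating $U$ as a single prime letter. Its coefficients $\chi$ against $W$, $X$ and $X'$ vanish. Taking a trace shows that $\chi(U,U)\to\lim\mathbb E|U|^2$. The limiting trace of every polynomial in $W$, $XX'$ and $U$ thus depends on $U$ only through this number. A multiple of $Z$ is also fresh, so it may be substituted for $U$. The resulting polynomial matrices have bounded norm with probability tending to one, so their limiting moments determine the limiting law. Removing the approximations gives (3.3). ∎

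## Appendix C: Proof of Theorem 3

Here $p\to\infty$ first, and $o(1)$ refers to $\alpha=\delta/(2\kappa)\to0$. Put $Y=\Sigma^{1/2}X$, so that $(n/p)S=YY'$.

For a polynomial $B$ in $W$, define $\bar{\mathbb E}B=\iota\langle\Sigma,B\rangle_\infty$. This is the expectation under a reweighted semicircle law; let $\overline{\mathrm{Var}}$ and $\overline{\mathrm{Cov}}$ refer to that law. Condition on $W$, and apply the Hanson–Wright inequality on a $1/4$-net of the unit sphere of $\mathbb R^n$. With probability tending to one,
$$\|\iota\,Y'BY-(\bar{\mathbb E}B)I_n\|\le C_B\sqrt\alpha. \tag{C.1}$$

In particular, the nonzero eigenvalues $s$ of $S$ equal $(1+o(1))/(\iota\alpha)$. Exactly one of $s,s'$ is nonzero with probability $2\alpha(1-\alpha)$, and both are nonzero with probability $\alpha^2$. Equation (3.1) therefore forces $s/(s+2\gamma)\to\kappa$ on the nonzero spectrum. It follows that
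$$\gamma\sim\frac{1-\kappa}{2\kappa\iota\alpha},\qquad \varrho\to\kappa,\qquad \alpha v\to\frac\iota{2(1-\kappa)} .$$

Split $\mathbb R^p$ into the kernel and the range of $S$. The operator $R\Phi$ vanishes on the kernel block. It acts as $\kappa+o(1)$ on the two mixed blocks, and as $\kappa'+o(1)$ on the range block, where $\kappa'=2\kappa/(1+\kappa)$. The projection onto the range is $Y(Y'Y)^{-1}Y'$. Hence (C.1) gives, for $A,B\in\operatorname{span}(I,W)$,
$$\alpha^{-1}\langle B,R\Phi A\rangle_\infty\to2\kappa\,\overline{\mathrm{Cov}}(A,B)+\kappa'\,\bar{\mathbb E}A\,\bar{\mathbb E}B,$$
$$\alpha^{-1}|R\Phi A|_\infty^2\to2\kappa^2\,\overline{\mathrm{Var}}A+\kappa'^2(\bar{\mathbb E}A)^2 .$$
Also $RI=(S+\gamma I)^{-1}$ satisfies $|RI|=O(\alpha)$ and
$$\alpha^{-1}\langle B,RI\rangle_\infty\to\frac{2\kappa\iota}{1-\kappa}\langle B,I\rangle_\infty .$$

The rescaled system (3.2) thus converges to a nonsingular system, whose solution satisfies
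$$\bar{\mathbb E}A=\frac{\iota(1+\kappa)}{1-\kappa},\qquad h\,\overline{\mathrm{Var}}W=-\frac{\iota\,\bar{\mathbb E}W}{1-\kappa}.$$
The identity $\Sigma(I+bW)=I$ gives $b\,\bar{\mathbb E}W=\iota-1$ and $b\,\overline{\mathrm{Var}}W=-\iota\,\bar{\mathbb E}W$. The stated limits of $h$ and $c$ follow. Moreover,
$$\alpha^{-1}|V_0|_\infty^2\to\frac{2\kappa^2\iota(1-\iota)+4\kappa^2\iota^2}{(1-\kappa)^2}=\frac{2\kappa^2\iota(1+\iota)}{(1-\kappa)^2},$$
which gives the limit of $\alpha\sigma^2$.

The matrix $H$ in (3.3) is a shifted Wigner matrix. Its smallest eigenvalue converges to the lower edge of its semicircle law. As $\delta\to0$, this edge tends to
$$\frac1{1-\kappa}\Big\{1+\iota\kappa-2\Big(b^2+\frac{\iota(1+\iota)\kappa}{1-\kappa}\Big)^{1/2}\Big\}.$$
The left side of (4.1) minus its right side decreases strictly from $1-4b^2$ to $-\infty$ on $(0,1)$. So the root $\kappa_*$ is unique, and the edge is positive for $\kappa<\kappa_*$ and negative for $\kappa>\kappa_*$.

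In the first case, $H\succeq\epsilon I$ with probability tending to one, for some $\epsilon>0$. Then
$$\gamma R(H)=2\gamma\int_0^\infty e^{-t(S+\gamma I)}He^{-t(S+\gamma I)}\,dt\succeq\epsilon\gamma(S+\gamma I)^{-1},$$
so the support of $\nu$ lies in $(0,\infty)$.

In the second case, a fraction at least $\epsilon$ of the eigenvalues of $H$ lies below $-\epsilon$, with $\epsilon>0$ independent of small $\delta$. The compressions of $\gamma R(H)$ and $H$ to $\ker S$ coincide, and $\ker S$ has codimension $n$. Interlacing gives $\nu((-\infty,-\epsilon])\ge\epsilon-\alpha$, which is positive for small $\delta$. ∎
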